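\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tot}{tot}
\title{The Asymptotic Error of Perceptron Chains\\ Built from Nested Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rojas's network of width one fits a training set by taking convex hulls of the two classes in alternation. We determine how well it classifies new points. For inputs in dimension $d\ge2$ with a bounded density and bounded support, its asymptotic error is the mean of $q\log^{d-1}(e/q)$, up to factors depending only on $d$, where $q$ is the local probability of the less likely label. Thus the rule is consistent for all such problems without noise, and with noise it obeys a Cover--Hart inequality with an unavoidable logarithmic loss. For $d\ge4$ the bound on the density cannot be dropped: there are noiseless problems on which the error comes arbitrarily close to one for infinitely many sample sizes.
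\end{abstract}

\section{Motivation}

Rojas \cite{rojas} showed that a chain of perceptrons, each seeing the input and one bit from its predecessor, can separate any two disjoint finite sets in $\R^d$. Call the sets blue and yellow. The weights are read off from nested polytopes: $R_1$ is the convex hull of the blue points, $R_2$ is the hull of the yellow points in $R_1$, $R_3$ is the hull of the blue points in $R_2$, and so on until a hull is empty. The chain answers ``blue'' when the input lies in an odd number of these hulls, and ``yellow'' otherwise. We call this the \emph{nested hull rule}.

Rojas proposes the rule for unseen points, but does not estimate how often it is right. There are reasons for doubt. The rule fits every wrong label. It is also far from local, since each hull depends on all earlier ones and a facet can join distant points.

Let the training set consist of $n$ independent labelled points. Write $a(x)$ and $b(x)$ for the joint densities of position and colour, $a$ for yellow and $b$ for blue. An input $X$ has density $f=a+b$ and law $\mu$. The local noise is $q=\min(a,b)/f$, and the Bayes error is $L^*=\E\,q(X)$. Let $L_n$ be the probability that the rule misclassifies a new point, averaged over training sets. Put
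$$
\psi(t)=t\log^{d-1}(e/t),\qquad \psi(0)=0 .
$$

\begin{theorem}\label{main}
Let $d\ge2$ and let $f$ be bounded with bounded support. There are positive constants $c_d,C_d$, depending only on $d$, such that
$$
c_d\,\E\,\psi(q(X))\le\liminf_{n\to\infty}L_n\le\limsup_{n\to\infty}L_n\le C_d\,\E\,\psi(q(X)).
$$
\end{theorem}

No continuity is assumed. In particular, $L_n\to0$ whenever the colour is a measurable function of such an input. The function $\psi$ is comparable on $[0,1]$ to the concave function $t(d+\log(1/t))^{d-1}$, so Jensen's inequality gives
$$
\limsup L_n\le C_d'\,L^*\log^{d-1}(e/L^*).
$$
This is the counterpart of the Cover--Hart bound $2L^*$ for the nearest neighbour rule \cite{cover}. Constant $q$ shows that the logarithm cannot be improved. It appears because a hull of the rare colour is a polytope, and random points of the common colour are slow to fill its corners.

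The nearest neighbour rule needs no bound on the density. The nested hull rule does.

\begin{theorem}\label{fail}
Let $d\ge4$ and $\eta>0$. There is a distribution with an unbounded density and bounded support for which $L^*=0$ and $\limsup L_n\ge1-\eta$.
\end{theorem}

We first study one convex region, then follow a test point through the nested regions. This gives the two halves of Theorem~\ref{main}. The example for Theorem~\ref{fail} comes last.

\section{Depth inside a convex region}

The letters $c,C$ denote positive constants depending only on $d$, and $|\cdot|$ denotes volume. Constants in $O(\cdot)$ may also depend on the distribution and on parameters already fixed, but not on $n$ or on a parameter displayed in the brackets. Let $\Omega$ be the closed unit ball.

For an interior point $x$ of a convex body $K$, put
$$
B_K(x)=(K-x)\cap(x-K),\qquad M_K^t(x)=x+tB_K(x),\qquad u_K(x)=|B_K(x)| .
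$$
The set $M_K(x)=M^1_K(x)$ is the \emph{Macbeath region} of $x$, and its volume $u_K(x)$ measures the depth of $x$. Every closed halfspace containing $x$ contains at least half of it. We set $u_K=0$ off the interior of $K$, and omit the index $K$ when it is clear.

\begin{lemma}\label{mac}
\emph{(i)} If $y\in K\cap M^t(x)$, then $B(y)\subset(1+t)B(x)$. If $t<1$, then also $B(y)\supset(1-t)B(x)$.

\emph{(ii)} There is an affine function $\ell=\ell_x$ with $\ell(x)=0$, $\ell\le1$ on $K$, and
$$
K\cap\{\ell\ge-t\}\subset M^{d+(d+1)t}(x)\qquad(t\ge0).
$$
\end{lemma}

\begin{proof}
Take $x=0$. For (i), note that $\pm y/t\in K$. If $v\in B(y)$, then $\pm v/(1+t)$ is a convex combination of $y\pm v$ and $-y/t$. If $v\in B(0)$ and $t<1$, then $y\pm(1-t)v$ is a convex combination of $y/t$ and $\pm v$.

For (ii), let $\xi$ be the centroid of the polar body $K^\circ$, and let $\ell(y)=\xi\cdot y$. By Minkowski's centroid inequality, $\xi+(\xi-\xi')/d\in K^\circ$ for every $\xi'\in K^\circ$. For $y\in K$ this gives $-y\cdot\xi'\le d-(d+1)\ell(y)$. So if $\ell(y)\ge-t$, both $y$ and $-y$ lie in $(d+(d+1)t)K$.
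\end{proof}

We shall use two simple consequences of John's ellipsoid theorem.

\begin{itemize}
\item[(P)] Take a Poisson process of constant intensity in a centrally symmetric convex body, with mean number of points $s$. With probability at least $(1-e^{-cs})^{2d}$, its hull contains the body shrunk by the factor $c$ about its centre.
\item[(N)] For a convex body $V$ and $0<\beta<1$, there are at most $C\beta^{-C}$ sets such that, for each halfspace $H$, the set $V\cap\inte H$ contains one of them and exceeds it in volume by at most $\beta|V|$.
\end{itemize}

To see these, put the body in John position. For (P) it suffices that small balls about the $2d$ points $\pm e_i/2$ are occupied. For (N), round the coefficients of $H$.

Call $x$ \emph{$\rho$-round} in $K$ if $B_K(x)$ contains $\{y:\|y\|\le\rho,\ |y\cdot\nu|\le\rho^2\}$ for some unit vector $\nu$.

\begin{lemma}\label{round}
If $K\subset\Omega$ contains a ball of radius $\kappa$, the points of $K$ that are not $\rho$-round have volume at most $C(d,\kappa)\rho^2$.
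\end{lemma}

\begin{proof}
We may assume that $\rho$ is small. Move the centre of the ball to $0$. The gauge $\gamma$ of $K$ is convex and $1/\kappa$-Lipschitz. Let $D(x)$ be the mean of $\gamma(x+y)-\gamma(x)$ over $\|y\|\le2\rho$, so that $0\le D\le2\rho/\kappa$. Integrate $D$ against a fixed smooth nonnegative cutoff equal to one on $2\Omega$, and move the averaging onto the cutoff. This shows that $\int_KD=O(\rho^2)$.

Let $p$ be a subgradient of $\gamma$ at $x$. The function $\gamma(x+y)-\gamma(x)-p\cdot y$ is convex and nonnegative, with mean $D(x)$ over $\|y\|\le2\rho$. Hence it is at most $2^dD(x)$ for $\|y\|\le\rho$. Taking $\nu$ parallel to $p$, we see that $x$ is $\rho$-round if
$$
1-\gamma(x)\ge\rho^2/\kappa+2^dD(x).
$$
This holds whenever $\gamma(x)\le1/2$. For $\theta\in\partial K$, subadditivity of $\gamma$ makes $D(s\theta)$ nonincreasing in $s$. So the values $s\in[1/2,1]$ for which $s\theta$ is not round lie in an interval of length at most
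$$
\rho^2/\kappa+2^{d+2}\int_{1/4}^{1/2}D(s\theta)\,ds .
$$
Integration over $\theta$ in polar coordinates finishes the proof.
\end{proof}

Set $r=n^{-1/(d+1)}$ and fix $\delta>0$. Suppose that $x$ is $\delta r$-round, and let $U=nu(x)$. The set in the definition of roundness has volume at least $c(\delta r)^{d+1}$. Its hyperplane projections have area at least $c(\delta r)^d$, and it contains a $(d-1)$-dimensional disc of radius $\delta r$. Therefore
\begin{equation}\label{shape}
U\ge c\delta^{d+1},\qquad \operatorname{diam}M(x)=O(rU),\qquad \operatorname{dist}(x,\partial K)=O(r^2U).
\end{equation}
For fixed $\lambda,\Lambda$ it follows that, uniformly in $y$ and $K$,
\begin{equation}\label{overlap}
|\{x:\ x\text{ is $\delta r$-round},\ nu(x)\le\lambda,\ y\in M^\Lambda(x)\}|=O(1/n).
\end{equation}
Indeed, these points lie in a ball of radius $O(r)$ and within $O(r^2)$ of a convex surface.

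The next lemma says that a shallow point cannot survive many hulls. It is a local, affine invariant form of an estimate of Dalal \cite{dalal}; see also \cite{calder}. Write $\Gamma(x)=K\cap M^{2d+1}(x)$.

\begin{lemma}\label{life}
There is a function $T$ of finite subsets of $\Gamma(x)$, bounded by their cardinality, with the following two properties. If $K\supset P_1\supset\dots\supset P_m\ni x$ are polytopes with vertices in a finite set $Y$, no two sharing a vertex, then $m\le T(Y\cap\Gamma(x))$. If $Y$ is a Poisson process, or an independent sample of fixed size, with intensity at most $\sigma$, then
$$
\E\,T\le C(1+\sigma u(x))^{2/(d+1)} .
$$
\end{lemma}

\begin{proof}
Let $D=K\cap\{\ell_x\ge-1\}\subset\Gamma(x)$. Choose affine coordinates in which $x=0$, $M^{2d+1}(x)\subset\Omega$ and $|\Omega|\le Cu(x)$. If $\ell>-1$ on $K$, replace $\ell$ by the first coordinate; this leaves $D=K$ unchanged. Put $\Phi(y)=\ell(y)+\|y\|^2/2$. Then $\Phi\le3/2$ on $D$, and $\Phi\le-1/2$ on the nonempty set $\Omega\cap\{\ell=-1\}$. By convexity, $\|\nabla\Phi\|\ge1/4$ on $\Omega\cap\{\Phi\ge0\}$.

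Let $T$ be the greatest length of a sequence of distinct points $y_1,\dots,y_m$ of $Y\cap D$ such that, with $y_0=0$,
$$
\nabla\Phi(y_{j-1})\cdot(y_j-y_{j-1})\ge0\qquad(1\le j\le m).
$$
The increment of $\Phi$ at step $j$ is this inner product plus $\|y_j-y_{j-1}\|^2/2$.

Given the polytopes, let $y_1$ be an extreme point of $P_m\cap D$ maximizing $\nabla\Phi(y_0)\cdot y$. Then $\Phi(y_1)\ge0$, so $\ell(y_1)>-1$ and $y_1$ is a vertex of $P_m$. Since $y_1\in P_{m-1}\cap D$, we can continue in the same way. Thus $m\le T$.

Given $y_{j-1}$, the admissible points $y_j$ with increment at most $t$ have volume at most $Ct^{(d+1)/2}$. The increments add up to at most $3/2$. Weighting each step by $e^{-m\cdot\text{increment}}$ and counting sequences, we get
$$
\Pr(T\ge m)\le e^{3m/2}\bigl(C\sigma u(x)\,m^{-(d+1)/2}\bigr)^m .
$$
This implies the bound on $\E\,T$.
\end{proof}

\section{Following the nested polytopes}

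Until Section~\ref{example} we assume $f\le A$. After scaling, $f$ vanishes outside $R_0=\Omega$. Let $g_k$ be the density of the colour of $R_k$: it is $b$ for odd $k$ and $a$ for even $k$. The layer $R_k\setminus R_{k+1}$ receives that colour. The sample is almost surely in general position, and no two hulls share a vertex.

Let $\F_k$ record $R_0,\dots,R_k$ and the labelled points outside $\inte R_k$. Changing the points within $\inte R_k$ does not change these hulls. So, given $\F_k$, the $N_k$ points in $\inte R_k$ are independent, with the original law conditioned on $R_k$.

Fix $\eps>0$. For an absolutely continuous law, the empirical measure converges almost surely, uniformly over convex sets \cite{rao}. Choose $\eps_n\to0$ such that the uniform error is at most $\eps_n$ with probability tending to one. Let $\tau$ be the first $k$ for which
$$
\mu(R_k)<\eps\qquad\text{or}\qquad|N_k/n-\mu(R_k)|>\eps_n .
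$$
Then $\E\,\mu(R_\tau)\le\eps+o(1)$. For $k<\tau$, the hull $R_k$ contains a ball of fixed radius. Given $\F_k$, the yellow and blue points inside it have intensities $(1+o(1))na$ and $(1+o(1))nb$. We let $\eps\to0$ only at the end.

Write $M_k^t$ for $M^t_{R_k}$, and put
$$
U_k(x)=nu_{R_k}(x),\qquad W_k(\lambda)=\{x:1/\lambda\le U_k(x)\le\lambda\}.
$$
The sequence $U_k(x)$ is nonincreasing in $k$. For random sets $E_k$, write $\tot(E_k)=\E\sum_{k<\tau}|E_k|$.

Applying Lemma~\ref{life} at the first index counted below gives, uniformly in $x$ and $\lambda$,
\begin{equation}\label{stay}
\E\,\#\{k<\tau:\ x\in\inte R_k,\ U_k(x)\le\lambda\}=O\bigl((1+\lambda)^{2/(d+1)}\bigr).
\end{equation}
In particular $\tot(W_k(\lambda))=O(1)$. Take $\lambda=n|\Omega|$ in \eqref{stay} and integrate over $x$. Since $|R_k|\ge\eps/A$ for $k<\tau$, we get $\E\,\tau=O(r^{-2})$. Lemma~\ref{round} now yields
\begin{equation}\label{nonround}
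\tot(\{x\in R_k:\ x\text{ is not $\delta r$-round in }R_k\})=O(\delta^2).
\end{equation}
With \eqref{shape}, the same lemma shows that for fixed $\lambda$ and each $k<\tau$,
\begin{equation}\label{single}
|\{x\in R_k:U_k(x)\le\lambda\}|=O(r^2).
\end{equation}

The following lemma removes the nonlocal effects. Its four parts say that few points are very shallow, that the densities look constant near most points, that a colour seldom acts where it is absent, and that depth seldom collapses in one step.

\begin{lemma}\label{local}
Fix $\lambda,\Lambda\ge1$.
\begin{itemize}
\item[(a)] $\lim_{\lambda'\to\infty}\limsup_n\tot(\{x\in R_k:U_k(x)<1/\lambda'\})=0$.
\item[(b)] For every bounded measurable $g$,
$$
\E\sum_{k<\tau}\int_{W_k(\lambda)}n\int_{R_k\cap M_k^\Lambda(x)}|g(y)-g(x)|\,dy\,dx\longrightarrow0 .
$$
\item[(c)] $\tot(\{x\in W_k(\lambda):k\ge1,\ g_k(x)=0\})\to0$.
\item[(d)] $\lim_{\lambda'\to\infty}\limsup_n\tot(\{x:g_{k+1}(x)>0,\ U_k(x)>\lambda',\ U_{k+1}(x)\le\lambda\})=0$.
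\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{shape} and \eqref{nonround}. In the other parts, points that are not $\delta r$-round contribute $O(\delta^2)$. It is therefore enough to treat $\delta r$-round points for each fixed $\delta$. Let $\eta>0$ be arbitrary.

(b) Choose a continuous $\tilde g$ with $\int_\Omega|g-\tilde g|\le\eta$. The term $|\tilde g(y)-\tilde g(x)|$ contributes $o(1)$ by \eqref{shape}, and $|g(x)-\tilde g(x)|$ contributes $O(\eta)$ by \eqref{stay}. For the term $|g(y)-\tilde g(y)|$, integrate over $x$ first and use \eqref{overlap}. By Lemma~\ref{mac}(i), only indices with $U_k(y)\le(1+\Lambda)^d\lambda$ occur. So this term also contributes $O(\eta)$.

(c) Fix a colour, with density $g$. Choose a compact $G\subset\Omega\cap\{g=0\}$ missing volume at most $\eta$ of that set, and an open $G'\supset G$ with $|G'\setminus G|\le\eta$. Points outside $G$ contribute $O(\eta)$ by \eqref{stay}. For $x\in G\cap W_k(\lambda)$, the set $R_k\cap\{\ell_x\ge0\}\subset M_k^d(x)$ contains a vertex of $R_k$. For large $n$ this vertex lies in $G'$. By \eqref{overlap}, each vertex accounts for volume $O(1/n)$. The expected number of sample points of this colour in $G'$ is at most $nA\eta$.

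(d) Fix the colour of $R_{k+1}$, with density $g$. Choose $\alpha>0$, a compact $G\subset\{g\ge\alpha\}$ and an open $G'\supset G$ such that $\{g>0\}\setminus G$ and $G'\setminus G$ have volume at most $\eta$. For $\lambda'\ge\lambda$ the sets in (d) are disjoint for different $k$, so points outside $G$ contribute at most $\eta$.

For $x\in G$ with $U=U_k(x)>\lambda'$, put $t=U^{-1/(2d)}$ and $V(x)=M_k^t(x)$. Take $\lambda'$ large, so that $t\le1/2$. We have $n|V(x)|=\sqrt U$. By \eqref{shape}, the diameter of $V(x)$ is at most $t\min(2,O(rU))=O(r^{1/(2d)})$. Hence $V(x)\subset G'$ for large $n$.

If $U_{k+1}(x)\le\lambda$ and $2^{-d}\sqrt{\lambda'}>\lambda$, some point of $M_k^{t/2}(x)$ lies outside $R_{k+1}$. There is then a halfspace $H$, disjoint from $R_{k+1}$, with $|H\cap V(x)|\ge2^{-d-1}|V(x)|$. The set $H\cap V(x)$ has no sample point of our colour. There are two cases.

Suppose that at least half of this set lies in $G$. By (N), the existence of such an $H$ has probability at most $C\exp(-c\alpha\sqrt U)$, given $\F_k$. Splitting $U$ into dyadic ranges and using \eqref{stay}, we see that the total contribution tends to zero as $\lambda'\to\infty$.

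Otherwise, $E_k=(G'\setminus G)\cap(R_k\setminus R_{k+1})$ fills a fraction at least $2^{-d-2}$ of $V(x)$. If $y\in V(x)$, Lemma~\ref{mac}(i) gives $\frac12B(x)\subset B(y)\subset\frac32B(x)$. Thus $|V(x)|\ge c\sqrt{U_k(y)}/n$, and $x$ lies in a dilate of $M_k(y)$ of volume $C\sqrt{U_k(y)}/n$. It follows that
$$
\int\frac{\mathbf 1[y\in V(x)]}{|V(x)|}\,dx\le C\qquad\text{for every }y.
$$
So the points $x$ in this case have volume at most $C|E_k|$. The sets $E_k$ are disjoint, and their volumes add up to at most $\eta$.
\end{proof}

Part (b) allows the following replacement. Fix $\lambda,\Lambda$, and let $k<\tau$ and $x\in W_k(\lambda)$. The \emph{flat model} at $x$ consists of independent yellow and blue Poisson processes on $R_k\cap M_k^\Lambda(x)$, with constant intensities $na(x)$ and $nb(x)$. Given $\F_k$, the true sample in this set differs from the flat model in total variation by at most
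$$
n\int_{R_k\cap M_k^\Lambda(x)}\bigl(|a(y)-a(x)|+|b(y)-b(x)|\bigr)\,dy+o(1),
$$
uniformly, by the usual Poisson approximation of a binomial count. This also holds if one sample point is omitted, or if the points carry independent marks.

Consequently, \emph{a bounded function of the local sample may be averaged in the flat model, at a total cost $o(1)$ after integrating over $W_k(\lambda)$ and summing over $k<\tau$}. The number of local points has a bounded second moment in both models. By the Cauchy--Schwarz inequality, the replacement is therefore also valid for the function $T$ of Lemma~\ref{life}.

Put $s_k(x)=a(x)U_k(x)$, the mean number of yellow points in $M_k(x)$ in the flat model. We obtain a version of \eqref{stay} whose constant does not depend on the distribution. For fixed $\lambda$ and $s\ge1$,
\begin{equation}\label{sharpstay}
\E\,\#\{\text{odd }k<\tau:\ x\in W_k(\lambda),\ s_k(x)\le s\}\le Cs^{2/3}+e_n(x),
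\end{equation}
where $\int_\Omega e_n\to0$. Indeed, each counted index after the first requires one more yellow hull containing $x$. Apply Lemma~\ref{life} to the yellow points at the first counted index, use the flat model, and note that $2/(d+1)\le2/3$.

\section{Bounding the error from above}

Let $\pi_n(x)$ be the probability that $x$ is classified as yellow. Then
\begin{equation}\label{excess}
L_n=L^*+\int(b-a)^+\pi_n+\int(a-b)^+(1-\pi_n).
\end{equation}
With $w=(b-a)^+$, we prove that
\begin{equation}\label{upper}
\limsup\int w\pi_n\le C\int w\,\psi(a/b).
\end{equation}
The last integral in \eqref{excess} is treated in the same way, exchanging the colours and the parity of $k$. Where $a<b$ we have $q\le a/b\le2q$. Since also $q\le\psi(q)$, this proves the upper bound in Theorem~\ref{main}.

\paragraph{Discarding exceptional points.}
The region $R_\tau$ contributes at most $\eps+o(1)$ to $\int w\pi_n$. The layer $R_0\setminus R_1$ contributes $o(1)$ by Lemma~\ref{local}(d), since $U_0(x)\to\infty$ inside $\Omega$. There remain the layers $R_{k+1}\setminus R_{k+2}$ with $k$ odd and $k+1<\tau$. Consider a point $x$ in such a layer with $w(x)>0$.

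Fix $\eta>0$. Each of the following restrictions discards expected total volume at most $\eta+o(1)$. By Lemma~\ref{local}(a,d), we may assume $x\in W_{k+1}(\lambda_1)$ for a large fixed $\lambda_1$. By (c), we may assume $a(x)>0$. As the layers are disjoint, we may then assume $a(x)\ge\alpha$ for a small fixed $\alpha>0$. By (d) again, we may assume $x\in W_k(\lambda_2)$ for a large fixed $\lambda_2$.

\paragraph{Cutting the yellow hull into simplices.}
Write $K=R_k$. Give the yellow points in $K$ independent uniform arrival times in $[0,1]$, and let $Y_t$ be those that have arrived by time $t$. Triangulate their hull $R_{k+1}$ in order of arrival. The first $d+1$ points span a simplex, and each later point is joined to the facets of the current hull that it sees.

For a simplex $S$, let $t(S)$ be the time of its last vertex. Let $H(S)$ be the closed halfspace that contains $S$ and is bounded by the facet opposite that vertex. No yellow point of $K$ arriving before $t(S)$ lies in $\inte H(S)$. Put $D(S)=K\cap H(S)$.

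We claim that we may also discard those $x$ which lie in a simplex with $n|D(S)|>\Lambda^d\lambda_2$, if $\Lambda$ is large. Fix a small $t_0>0$. If $x\in S$ and $t(S)\le t_0$, then $Y_{t_0}$ meets $K\cap\{\ell_x\ge0\}\subset M^d(x)$. This has conditional probability $O(t_0)$.

Suppose instead that $t(S)>t_0$ and $n|D(S)|>\Lambda^d\lambda_2$. The convex set $D(S)\cap M^\Lambda(x)$ contains half of $M(x)$ and reaches the boundary of $M^\Lambda(x)$. Putting $M(x)$ in John position shows that its volume is at least $c\Lambda u(x)$. Its interior misses $Y_{t_0}$. By (N), applied to $K\cap M^\Lambda(x)$, the existence of such a halfspace has probability at most
$$
C\Lambda^C\exp(-c\Lambda\alpha t_0/\lambda_2)
$$
in the flat model. Since $\tot(W_k(\lambda_2))=O(1)$, the claim follows by choosing first $t_0$ and then $\Lambda$.

Let $S^-$ be $S$ with the hull of its blue points removed. That hull lies in $R_{k+2}$. Hence every remaining $x$ lies in $S^-$ for a simplex with
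\begin{equation}\label{moderate}
1/(2\lambda_2)\le n|D(S)|\le\Lambda^d\lambda_2 ,
\end{equation}
where the lower bound holds because $D(S)$ contains half of $M(x)$.

\paragraph{Charging simplices to points.}
By John's theorem, $D(S)$ contains an ellipsoid whose $d$-fold dilate contains $D(S)$. Call this ellipsoid, shrunk by one half, the \emph{core} of $S$. If $z$ is in the core, then $B_K(z)$ contains the core translated to the origin. Therefore
$$
c|D(S)|\le u_K(z)\le2|D(S)|,\qquad D(S)\subset\Gamma(z).
$$
The core has volume at least $c\,u_K(z)$. If \eqref{moderate} holds, then $z\in W_k(\lambda_3)$ for a fixed $\lambda_3$. Also $z\in\inte H(S)$, so $z$ is outside the hull of the yellow points arriving before $t(S)$.

Consider now all simplices $S$ spanned by yellow points of $\Gamma(z)$ such that $z$ is outside the hull of the yellow points of $\Gamma(z)$ arriving before $t(S)$. Let $F(z)$ be the union of their sets $S^-$. It depends only on the sample in $\Gamma(z)$. The simplices of the triangulation have disjoint interiors, so averaging each one over its core gives
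\begin{equation}\label{charge}
\sum_{S\text{ satisfying }\eqref{moderate}}\int_{S^-}w\le C\int_{W_k(\lambda_3)}\frac1{u_K(z)}\int_{F(z)}w(x)\,dx\,dz .
\end{equation}
We have $|F(z)|\le Cu_K(z)$. So, at total cost $o(1)$, we may replace $w(x)$ by $w(z)$, using Lemma~\ref{local}(b), and pass to the flat model at $z$.

\paragraph{The flat model.}
Write $a,b,s,u$ for $a(z),b(z),s_k(z),u_K(z)$. We may assume $0<a<b$, since otherwise $w(z)=0$ or $F(z)$ is empty.

In a simplex $S$, a point whose barycentric coordinates satisfy $\beta_0\ge\beta_1,\dots,\beta_d$ has $u_S\ge c|S|\beta_1\cdots\beta_d$. Using (P) and integrating over the coordinates, we recover the classical estimate
$$
\E|S^-|\le C|S|\int_{[0,1]^d}e^{-cnb|S|\beta_1\cdots\beta_d}\,d\beta\le\frac{C}{nb}\log^{d-1}(e+nb|S|).
$$
Also by (P), the point $z$ is outside the hull of $Y_t\cap M(z)$ with probability at most $Ce^{-cts}$. Apply the Mecke formula \cite{last} to the $d+1$ vertices of $S$, with $t$ the time of the last one. The two colours are independent and $nbu=sb/a$, so
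\begin{align*}
\frac{\E|F(z)|}{u}
&\le Cs^{d+1}\int_0^1t^de^{-cts}\,dt\cdot\frac{a}{sb}\log^{d-1}(e+Csb/a)\\
&\le C\psi(a/b)\,\frac{\log^{d-1}(e+s)}{1+s}\ \le\ C\psi(a/b)(1+s)^{-5/6}.
\end{align*}

Insert this in \eqref{charge} and sum over odd $k$. Group the indices according to the dyadic range of $1+s_k(z)$. Only finitely many ranges occur, because $s_k\le A\lambda_3$. By \eqref{sharpstay}, the expected sum is at most
$$
C\sum_{j\ge0}2^{-5j/6}\,2^{2j/3}\int w\,\psi(a/b)+o(1).
$$
The series converges. Letting $\eta$ and $\eps$ tend to zero proves \eqref{upper}.

\section{Bounding the error from below}

Let $c_0\le1/2$ be a small constant, depending only on $d$, to be chosen below. Fix $\alpha>0$. In this section $w=b-a$ where $\alpha\le a\le c_0b$, and $w=0$ elsewhere. Put $h=w\,\psi(a/b)$, so that $h\le Cf$. We prove that
\begin{equation}\label{lower}
\liminf\int w\pi_n\ge c\int h .
\end{equation}
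This suffices. Let $\alpha\to0$ in \eqref{lower}, do the same with the colours exchanged, and use \eqref{excess}. On the remaining region either $q=0$ or $q\ge c_0/2$. There $\psi(q)\le Cq$, so that region is accounted for by the term $L^*$.

\paragraph{Points are met at the right depth.}
Put $J_k=\{x:w(x)>0,\ c_1\le s_k(x)\le C_1\}$. We claim that $c_1,C_1$ can be chosen, depending only on $d$, so that
\begin{equation}\label{visit}
\liminf\ \E\sum_{\text{odd }k<\tau}\int_{J_k}h\ \ge\ \frac12\int h-C\eps .
\end{equation}

Both densities are positive where $w>0$, so Lemma~\ref{local}(d) applies at every step. Given $\eta>0$, put $\lambda_0=C_1/\alpha$. Choose $\lambda_1<\lambda_2$ so large that, outside a set of expected volume $\eta+o(1)$,
$$
U_{k+1}(x)\le\lambda_i\ \Longrightarrow\ U_k(x)\le\lambda_{i+1}\qquad(k<\tau,\ i=0,1).
$$
Discard this set and $R_\tau$. Discard also the points $x\in R_k$ with $U_k(x)\le\lambda_2$ for $k\in\{0,\tau-2,\tau-1\}$. By \eqref{single}, these have volume $o(1)$.

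A remaining point has $s_1(x)>C_1$ and is not in $R_{\tau-2}$. The last odd $k$ with $s_k(x)>C_1$ therefore satisfies $k+2<\tau$ and $x\in W_k(\lambda_2)$.

In the flat model, apply (P) first to the yellow points in $M_k(x)$, and then to the blue points in the shrunken body. Since $b\ge a$, this gives $s_{k+2}\ge c_2s_k$ except with probability $Ce^{-cs_k}$, where $c_2$ depends only on $d$. By \eqref{sharpstay}, the expected number of such failures at odd $k<\tau$ with $x\in W_k(\lambda_2)$ and $s_k>C_1$ is at most
$$
\sum_{j\ge1}C(2^jC_1)^{2/3}\exp(-c2^{j}C_1),
$$
apart from a term whose integral tends to zero. Choose $C_1$ so that this sum is at most $1/2$, and put $c_1=c_2C_1$. A remaining point with no failure lies in $J_{k+2}$. This proves \eqref{visit}.

\paragraph{Many yellow vertices have a corner of their own.}
Let $k<\tau$ be odd, $K=R_k$ and $P=R_{k+1}$. For $y\in J_k$, write $u=u_K(y)$, take $\ell=\ell_y$ in $K$, and put
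$$
Q(y)=P\cap\{\ell>-1/2\}.
$$
Call a vertex $y\in J_k$ of $P$ \emph{good} if all other vertices have $\ell<-1$ and $|Q(y)|\ge c_3u$. Here $c_3$ is a small constant depending only on $d$. Goodness is determined by $\F_{k+1}$. A point of $Q(y)$ gives weight more than $1/2$ to a good vertex $y$ in every convex combination of the vertices. So the corners $Q(y)$ of good vertices are disjoint.

A yellow point placed at $y\in J_k$ is good with probability at least $c$, up to the error of the flat model. To see this, note that $|K|\ge\eps/A$ while $u=O(1/n)$. By Lemma~\ref{mac}(ii), for large $n$ there is $p\in K$ with $\ell(p)=-4$. Since $|\ell|\le1$ on $M(y)$, the body $M^*=(M(y)+p)/2$ lies in $K\cap\{-5/2\le\ell\le-3/2\}$.

Consider the event that $K\cap\{\ell\ge-1\}$ has no other yellow point, and the event that the yellow points of $M^*$ have a hull of volume at least $cu$. In the flat model they are independent. Each has probability at least $c$, by (P) and $c_1\le s_k(y)\le C_1$. When both occur, that hull, shrunk towards $y$ by the factor $1/6$, lies in $Q(y)$. Thus $y$ is good.

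\paragraph{Blue points fail to fill the corners.}
We use the following theorem of B\'ar\'any and Larman \cite{barany}. For a convex body $V\subset\R^m$ and $0<\beta\le\beta_0(m)$, the points lying in a halfspace that cuts off volume at most $\beta|V|$ have volume at least $c(m)\beta|V|\log^{m-1}(1/\beta)$. These points have $u_V\le2\beta|V|$. The case $m=1$ is immediate.

For a good vertex $y$, write $a,b$ for $a(y),b(y)$, and put
$$
\zeta=\frac1{8d^dnb},\qquad Z(y)=\{x\in Q(y):u_P(x)\le\zeta\}.
$$
The corner $Q(y)$ is a cone. Use volume preserving coordinates, one of which is $-\ell$. The section $Q_t$ at $\ell=-t$ has area $vt^{d-1}$, where $v\ge cu$.

For $x\in Q_t$, the region $M_P(x)$ lies in the slab $-2t\le\ell\le0$. Its central section is the largest one, by the Brunn--Minkowski inequality. Hence $u_P(x)\le2t\,u_{Q_t}(x)$. Moreover $v/\zeta\ge cb/a$. If $c_0$ is small enough, we can apply the B\'ar\'any--Larman theorem in each section with $(\zeta/v)^{1/(2d)}<t<1/2$, and obtain
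\begin{equation}\label{corner}
|Z(y)|\ge c\int_{(\zeta/v)^{1/(2d)}}^{1/2}\frac\zeta t\log^{d-2}\frac{vt^d}{\zeta}\,dt\ge\frac{c}{nb}\log^{d-1}\frac{eb}a .
\end{equation}

Put
$$
\Delta(y)=n\int_{K\cap\{\ell\ge-d\}}\bigl(|b(x)-b(y)|+|w(x)-w(y)|\bigr)\,dx .
$$
For an interior point $x$ of $Z(y)$, apply Lemma~\ref{mac}(ii) at $x$ in $P$, with $t=0$. The resulting subset of $P$ has volume at most $d^d\zeta$, and lies in $M_P^d(x)\subset\{\ell\ge-d\}$. If it contains no blue point, then $x\notin R_{k+2}$.

Suppose that $k+1<\tau$ and $\Delta(y)\le1/8$. Given $\F_{k+1}$, the expected number of blue points in that subset is at most $2(1/8+1/8)$. So $x$ is classified as yellow with conditional probability at least $1/2$. By \eqref{corner} and the disjointness of the corners,
\begin{equation}\label{gain}
\E\Bigl[\int_{R_{k+1}\setminus R_{k+2}}w\ \Big|\ \F_{k+1}\Bigr]\ge\frac1n\sum_{y\text{ good}}\Bigl(c\,\frac{h(y)}{a(y)}-O(\Delta(y))\Bigr).
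\end{equation}
Vertices with $\Delta(y)>1/8$ may be included, since $h/a$ is bounded and the error term can be made to cover them.

We may include the index $k=\tau-1$ on the right of \eqref{gain} at cost $o(1)$. Indeed, its good corners are disjoint and have volume at least $cc_1/(An)$. By Lemma~\ref{mac} they lie in a set of the form \eqref{single}. So there are only $O(nr^2)$ of them.

Finally, sum over odd $k$ and take expectations. Given $\F_k$, yellow points have intensity $(1+o(1))na$, and a yellow point at $y\in J_k$ is good with probability at least $c$, up to the error of the flat model. As $J_k\subset W_k(\lambda)$ for a fixed $\lambda$, these errors and the terms $\Delta(y)$ contribute $o(1)$ by Lemma~\ref{local}(b). Therefore
$$
\int w\pi_n\ge c\,\E\sum_{\text{odd }k<\tau}\int_{J_k}h-o(1).
$$
Now \eqref{visit}, with $\eps\to0$, gives \eqref{lower}. This completes the proof of Theorem~\ref{main}.

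\section{A density that defeats the chain}\label{example}

In four dimensions, two $m$-gons in orthogonal planes span a polytope with $2m$ vertices and $m^2$ facets. A few sample points can thus control many facets. We use this to prove Theorem~\ref{fail}.

Write $x=(x',x'',x''')\in\R^2\times\R^2\times\R^{d-4}$. For a power of two $m\ge4$, let $P_m$ be the hull of the $m$-th roots of unity in each of the two planes, together with $\pm e_5,\dots,\pm e_d$. Its gauge is
$$
\gamma_m(x)=p_m(x')+p_m(x'')+\|x'''\|_1 ,
$$
where $p_m$ is the gauge of the regular $m$-gon. Put $\omega(x)=\max(\|x'\|,\|x''\|,\|x'''\|_\infty)$. These norms are $\sqrt d$-Lipschitz. At a vertex of $P_m$, the norm $\omega$ and all $\gamma_{m'}$ with $m'\ge m$ equal one.

Let $G$ be a small ball about $(3/4,0,3/4,0,\dots,0)$ on which $\omega<1$, $\|x'\|,\|x''\|>1/2$ and $1.4<\gamma_m<1.6$ for all $m$. Most of the mass will be blue and uniform on $G$.

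\paragraph{The distribution.}
The rest of the mass is placed in stages, at \emph{levels} $t\in(1,2)$. Each level has a width $\sigma_t>0$. The intervals $I_t=[t-2\sigma_t,t+2\sigma_t]$ are disjoint subsets of $(1,2)$, with total length at most $\eta$.

Start with $\theta_1=\eta/2$. At stage $j$, choose a power of two $m=m_j$ larger than $m_{j-1}$, than $\theta_j^{-4}$, and than the number of existing levels. Add levels with $\sigma_t\le m^{-2}$ until every gap left in $(1,2)$ has length at most $m^{-2}$. This can be done with at most $3m^2$ levels in all, and with the new intervals as short as we wish.

For every level $t$ now present, old or new, and every vertex $v$ of $P_m$, take a yellow ball about $(t-\sigma_t)v$ and a blue ball about $(t+\sigma_t)v$. Give them radius $c\sigma_t$. Share the mass $\theta_j$ equally among these balls, uniformly on each. Then put
$$
n_j=\lceil m_j^{7/2}\rceil,\qquad\theta_{j+1}=\theta_j/(2jn_j).
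$$
The stages use total mass at most $\eta$. The remainder goes to $G$.

If $c$ is small, the balls of stage $j$ and level $t$ have two properties.
\begin{itemize}
\item The norm $\omega$, and all $\gamma_{m'}$ with $m'\ge m_j$, take values in $(t-2\sigma_t,t)$ on the yellow balls and in $(t,t+2\sigma_t)$ on the blue balls.
\item A set meeting all the yellow balls has a hull containing $(t-2\sigma_t)P_{m_j}$. A set meeting all the blue balls has a hull containing $tP_{m_j}$.
\end{itemize}
The second property follows by comparing support functions. The first shows that the two colours occupy disjoint sets, so $L^*=0$.

\paragraph{The hulls.}
Take $n=n_j$ and $m=m_j$. Stage $j$ has at most $Cm^3$ balls, each expecting at least $cm^{1/4}$ sample points. Later stages expect at most $1/j$ points in all. So, with probability tending to one, every ball of stage $j$ is occupied and no later stage is sampled. Assume that this happens.

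List the levels present at stage $j$ as $t_1>t_2>\cdots$, with widths $\sigma_1,\sigma_2,\dots$. We claim that $R_{2i}$ is the hull of the yellow points of levels $t_i,t_{i+1},\dots$, so that
$$
(t_i-2\sigma_i)P_m\subset R_{2i}\subset t_iP_m .
$$
For $i=1$ this holds because $R_1\supset t_1P_m$. If it holds for $i$, the blue points in $R_{2i}$ are those of levels $t_{i+1},t_{i+2},\dots$ and some points of $G$. Their hull contains $t_{i+1}P_m$ and lies in $\{\omega\le t_{i+1}+2\sigma_{i+1}\}$. It therefore contains exactly the yellow points of levels $t_{i+1},t_{i+2},\dots$, as required.

\paragraph{The errors.}
Consider $x\in G$ such that $\gamma_m(x)$ lies in the gap between $I_{t_{i+1}}$ and $I_{t_i}$, where $t_i$ is new at stage $j$. The excluded values of $\gamma_m$ have total length at most $\eta+1/m$. So we exclude at most a fraction $C\eta+o(1)$ of $G$. We have $x\in R_{2i}$ and $t_i\le\gamma_m(x)+3m^{-2}$.

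Choose a facet of $P_m$ whose linear functional $\xi\le\gamma_m$ satisfies $\xi(x)=\gamma_m(x)$. If $x\in R_{2i+1}$, some blue sample point $y\in R_{2i}$ has $\xi(y)\ge\xi(x)$. It cannot belong to a lower level. Hence $y\in G$ and
\begin{equation}\label{needle}
\gamma_m(x)\le\xi(y)\le\gamma_m(y)\le\gamma_m(x)+3m^{-2}.
\end{equation}

The first component $\xi'$ of $\xi$ has length $1/\cos(\pi/m)$, and \eqref{needle} gives $\|y'\|-\xi'\cdot y'\le3m^{-2}$. Since $\|y'\|>1/2$, the angle between $y'$ and $\xi'$ is at most $C/m$. The same holds in the second plane. With all other polar coordinates fixed, \eqref{needle} confines $\|y'\|$ to an interval of length $3m^{-2}$.

So the points of $G$ satisfying \eqref{needle} have volume at most $Cm^{-4}$. The probability that the sample includes one of them is at most $Cn_jm^{-4}$, which tends to zero. Thus $x\in R_{2i}\setminus R_{2i+1}$ with probability tending to one, uniformly in $x$, and $x$ is wrongly classified as yellow. We conclude that
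$$
\limsup L_n\ge(1-\eta)(1-C\eta).
$$
Starting with a smaller $\eta$ proves Theorem~\ref{fail}. For small $\eta$ the density must be unbounded, by Theorem~\ref{main}.

\section{Discussion}

The error also governs the size of the network. A training point is a vertex of one of the hulls exactly when the rule built from the other points misclassifies it. The expected total number of vertices is therefore $nL_{n-1}$, a version of Efron's identity \cite{efron}. Rojas's chain uses one perceptron per facet and one inverter per hull. For $d=2,3$ the number of facets is comparable to the number of vertices. So in these dimensions, under the assumptions of Theorem~\ref{main}, the expected depth of the chain is of order $n\,\E\,\psi(q(X))$ with noise, and is $o(n)$ without it.

Alternating hulls are older than their use in networks. Helmbold, Sloan and Warmuth \cite{helmbold} studied nested differences of intersection-closed classes. Their bounds involve the VC dimension of the class, which is infinite for convex sets. Inselberg and Avidan \cite{inselberg} used approximate hulls in their nested cavities classifier, and Mustafa and Yousef \cite{mustafa} examined it by simulation. We know of no earlier bound on the asymptotic error of the exact rule.

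For points of one colour, Dalal \cite{dalal} estimated the number of convex layers, and Calder and Smart \cite{calder} found their limit shape. The error of the classifier depends on a finer quantity, the way volume is divided between consecutive layers. Our exploration of one hull at a time is the filtration used in \cite{calder}. The use of Macbeath regions, including Lemma~\ref{mac}, comes from the theory of cap coverings \cite{ewald,barany}, and the slicing in \eqref{corner} follows \cite{barany}.

A rule that fits noisy labels, and whose excess error is positive but vanishes with the noise, is said to overfit in a \emph{tempered} way \cite{mallinar}. Related bounds are known for simplicial interpolation \cite{belkin}, and for minimal and random interpolating threshold networks with binary weights \cite{harel}. Theorem~\ref{main} shows that the chain of width one behaves in this way for bounded densities with bounded support, and determines the order of its error from both sides.

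We have not shown that $L_n$ converges in the noisy case, and the proof gives no rate in $n$. We also do not know whether Theorem~\ref{main} holds for unbounded densities in dimensions two and three, where Euler's formula rules out the polytopes used in Section~\ref{example}.

\begin{thebibliography}{99}
\bibitem{barany} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.
\bibitem{belkin} M. Belkin, D. Hsu and P. Mitra, Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate, \emph{NeurIPS}, 2018.
\bibitem{calder} J. Calder and C. K. Smart, The limit shape of convex hull peeling, \emph{Duke Math. J.} 169 (2020); arXiv:1805.08278.
\bibitem{cover} T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, \emph{IEEE Trans. Inform. Theory} 13 (1967), 21--27.
\bibitem{dalal} K. Dalal, Counting the onion, \emph{Random Structures Algorithms} 24 (2004), 155--165.
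\bibitem{efron} B. Efron, The convex hull of a random set of points, \emph{Biometrika} 52 (1965), 331--343.
\bibitem{ewald} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.
\bibitem{harel} I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry, Provable tempered overfitting of minimal nets and typical nets, \emph{NeurIPS}, 2024.
\bibitem{helmbold} D. Helmbold, R. Sloan and M. K. Warmuth, Learning nested differences of intersection-closed concept classes, \emph{Machine Learning} 5 (1990), 165--196.
\bibitem{inselberg} A. Inselberg and T. Avidan, Classification and visualization for high-dimensional data, \emph{KDD}, 2000.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
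\bibitem{mallinar} N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran, Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting, \emph{NeurIPS}, 2022.
\bibitem{mustafa} W. A. Mustafa and W. A. Yousef, Nested cavity classifier: performance and remedy, arXiv:1906.09669, 2019.
\bibitem{rao} R. Ranga Rao, Relations between weak and uniform convergence of measures with applications, \emph{Ann. Math. Statist.} 33 (1962), 659--680.
\bibitem{rojas} R. Rojas, Deepest neural networks, arXiv:1707.02617, 2017.
\end{thebibliography}

\end{document}
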